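\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{notation}{Notation}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Sharp Scaling Laws for the Stability of Wide Deep ReLU Networks off a Noisy Data Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network trained on a low dimensional manifold may vary strongly in the normal directions, and a common remedy is to add noise to the inputs. For linear networks the squared normal derivative is then $\mathcal O(1/(\sigma^2N))$, where $\sigma$ is the noise level and $N$ the sample size. For ReLU networks, He, Tsai and Ward observed a much slower power law, which has remained unexplained. We determine this law for infinitely wide ReLU networks of any depth, on flat or curved manifolds of dimension $k\ge3$ and of any codimension. After training time $t$, the mean squared variation at distance $\gamma$ from the manifold is of order $\gamma^2(\gamma+\ell)$, where $\ell=\min\{1,(\sigma^2\min\{t,N^{1+1/k}\})^{-1/(k-1)}\}$, whenever $\sigma$ is small compared with $\gamma+\ell$. The upper and lower bounds match without logarithmic factors. We also find the best noise level, and show that it costs only a constant factor in accuracy and that no other choice of training points has a better rate.
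\end{abstract}

\section{Introduction}
Many data sets concentrate near a manifold $\M\subset\R^d$ whose dimension $d_x$ is much smaller than $d$. Training constrains a network $f$ only on the data. When $f$ is later evaluated at nearby points, its reliability depends on the normal derivative $\frac{\partial f}{\partial n_\M}$. Large normal derivatives have also been proposed as a cause of adversarial examples~\cite{SMB}.

He, Tsai and Ward~\cite{HTW} asked how this derivative depends on the data, the architecture and the training, and how far noise in the data can reduce it. For linear networks and data near a subspace, they showed that noise of size $\sigma$ gives $\|\frac{\partial f}{\partial n_\M}\|^2=\mathcal O(1/(\sigma^2N))$ at the optimum, which is approached on the time scale $\sigma^{-2}$. For ReLU networks with noisy data they reported experiments. With $d_x=3$, the squared variation off $\M$ was fitted by
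\begin{equation}\label{eq:empirical}
\mathcal O\Big(\frac1{\sigma^2N^\beta}\Big),\qquad 0.33\le\beta\le0.46,
\end{equation}
with no visible dependence on the codimension $d_y=d-d_x$. What is the true law? Why does it differ from the linear one? Does it survive on a curved manifold, where no weights need be left untrained?

We answer these questions for deep ReLU networks in the infinite-width (neural tangent) limit, with standard random initialization and all layers trained. Our main contributions are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives the order of the variation off $\M$ jointly in the noise level, the sample size, the training time and the distance from $\M$. In particular:
\begin{itemize}
\item Without noise, the normal derivative stays of order one on every manifold considered here, however many samples are used and however long the training lasts.
\item With noise and a fixed number of epochs, its square decays like $(\sigma^2N)^{-\beta}$ with $\beta=1/(d_x-1)$, until it reaches the order of $\sigma$. This exponent does not depend on depth, codimension or curvature.
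\item At distances $\gamma\gg\sigma$, a mean squared variation of order $\gamma^3$ always remains.
\end{itemize}
\item For fully trained networks the best noise level is $\sigma\asymp N^{-1/d_x}$. It gives a squared normal derivative of order $N^{-1/d_x}$. No choice of $N$ training points, even an adaptive one, has a better rate (Theorem~\ref{thm:optimal}).
\item The slow exponent is caused by the roughness of the randomly initialized network. Cancelling the initial output restores the linear rate (Proposition~\ref{prop:zero}).
\item Up to the best noise level, noise does not change the order of the error on $\M$. For a fixed number of epochs, isotropic noise, which needs no knowledge of $\M$, gives the same rates as normal noise (Theorem~\ref{thm:accuracy}).
\end{enumerate}

The rest of this section fixes the setting and explains the exponent heuristically. Section~\ref{sec:law} proves the scaling law, Section~\ref{sec:reg} treats the choice of noise and initialization, and Section~\ref{sec:summary} summarizes. Three lemmas are proved in the appendix.

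\subsection{The basic setting}
Write $k=d_x$, and assume $k\ge3$ and $d_y\ge1$. Let $\M$ be either a cube in a $k$-dimensional subspace of $\R^d$ or a compact smooth $k$-dimensional submanifold without boundary. Let $\mu$ be a probability measure on $\M$ with a smooth positive density. Denote the normal space at $x$ by $N_x\M$, and put
\[
U_r=\{x+y:\ x\in\M,\ y\in N_x\M,\ |y|\le r\}.
\]
Fix a sufficiently small $r_0\le1/10$, so that the projection $\mathcal P:x+y\mapsto x$ is well defined, smooth and Lipschitz on $U_{2r_0}$. Fix also an open ball $\Omega\supset U_{2r_0}$. The tube $U_{r_0}$ is covered by finitely many smooth charts
\begin{equation}\label{eq:chart}
\chi:[0,1]^k\times\mathbb B_{r_0}\to U_{r_0},\qquad \chi(\xi,\eta)=\chi(\xi,0)+\sum_{j=1}^{d_y}\eta_jn_j(\xi).
\end{equation}
Here $\chi(\cdot,0)$ parametrizes a part of $\M$, the $n_j$ form an orthonormal normal frame, and $\mathbb B_r$ is the ball of radius $r$ in $\R^{d_y}$.

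The target $g:\M\to\R$ is smooth, and $\overline g$ is a smooth function on $\R^d$ equal to $g\circ\mathcal P$ on $U_{r_0}$. Throughout, $(x,y)$ denotes a random pair with $x\sim\mu$ and $y$ uniform in the unit ball of $N_x\M$. Given independent copies $(x_a,y_a)$ and $\sigma\in[0,r_0]$, the training data are
\begin{equation}\label{eq:data}
z_a=x_a+\sigma y_a,\qquad g_a=g(x_a)=\overline g(z_a),\qquad a=1,\dots,N.
\end{equation}

The network has depth $L\ge2$, hidden width $n$ and scalar output $f^L$:
\[
f^1(z)=W^1z+b^1,\qquad f^{l}(z)=\sqrt{2/n}\;W^l\,{\rm ReLU}(f^{l-1}(z)),\quad l=2,\dots,L.
\]
All parameters start as independent standard Gaussians and follow the gradient flow of $\frac1{2N}\sum_a(f^L(z_a)-g_a)^2$. We study the limit $n\to\infty$ \cite{JGH,Lee,CLL}, which is the flow
\begin{equation}\label{eq:flow}
\partial_tf_t=-\frac1N\sum_{a=1}^N\big(f_t(z_a)-g_a\big)\,\Theta(\cdot,z_a).
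\end{equation}
Here $f_0$ is a centered Gaussian field with covariance $K$, independent of the data. We allow $t=\infty$. With $\tilde z=(z,1)$ and $u=\tilde z\cdot\tilde z'/(|\tilde z||\tilde z'|)$, the kernels are
\[
K(z,z')=|\tilde z||\tilde z'|\,K_L(u),\qquad \Theta(z,z')=|\tilde z||\tilde z'|\,\Theta_L(u),
\]
where $K_1(u)=\Theta_1(u)=u$ and
\begin{gather*}
K_{l+1}=\kappa_1(K_l),\qquad \Theta_{l+1}=\Theta_l\,\kappa_0(K_l)+K_{l+1},\\
\kappa_0(u)=1-\tfrac1\pi\arccos u,\qquad \kappa_1(u)=u\kappa_0(u)+\tfrac1\pi\sqrt{1-u^2}.
\end{gather*}

We measure stability by a normalized version of the metric in~\cite{HTW}, and accuracy by the error on the clean manifold:
\[
\cS(\gamma)=\gamma^{-2}\,\E\,|f_t(x+\gamma y)-f_t(x)|^2,\qquad \cE=\E\,|f_t(x)-g(x)|^2 .
\]
The expectations are over $f_0$, the data and an independent pair $(x,y)$. At $\gamma=0$ we set
\[
\cS(0)=\E\,|y\cdot\nabla f_t(x)|^2=\frac1{d_y+2}\,\E\Big\|\frac{\partial f_t}{\partial n_\M}(x)\Big\|^2 .
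\]

\begin{notation}
Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\M,\mu,g,\Omega$ and $L$. They never depend on $\sigma,\gamma,N$ or $t$. When we assume $t\lesssim N$, they may also depend on the constant in that assumption. Sums over $\rho$ or $r$ run over the dyadic numbers $1,\frac12,\frac14,\dots$
\end{notation}

\begin{notation}
For a compact operator $A$ with singular values $s_1(A)\ge s_2(A)\ge\cdots$, put
\[
\|A\|_{(j)}^2=\sum_{i\le j}s_i(A)^2,\qquad \|A\|_*^2=\sum_{i\ge1}i^{-2/k}s_i(A)^2 .
\]
Both are norms, and composition with a contraction does not increase them. We use the standard inequalities~\cite{GK}
\begin{gather}
s_{i+j-1}(A+A')\le s_i(A)+s_j(A'),\qquad s_{i+j-1}(AA')\le s_i(A)s_j(A'),\label{eq:weyl}\\
\tr(A\Pi A^*)\le\|A\|_{(j)}^2\quad\text{if }0\le\Pi\le I\text{ and }\tr\Pi\le j.\label{eq:kyfan}
\end{gather}
\end{notation}

\subsection{Warm up: a single bump}
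This subsection is heuristic and is not used in the proofs. Suppose that the network has a spurious unit slope in a normal direction, on a patch of diameter $\rho\ge\sigma$. A bump that cancels this slope has squared norm about $\rho$ in the Hilbert space of $\Theta$, and it lowers the loss by about $\sigma^2\rho^k$. Gradient flow therefore removes the slope once $\sigma^2t\rho^{k-1}\gg1$.

With finitely many samples, the network can instead memorize the $N\rho^k$ residuals in the patch by narrow spikes. Each spike has squared norm about $\sigma^2N^{1/k}$. Removing the slope is the cheaper option only if $\sigma^2N^{1+1/k}\rho^{k-1}\gg1$.

Finally, the gradient of a wide random ReLU network is as rough as Brownian motion. Its components at scales below $\rho$ have variance about $\rho$. The squared normal derivative after training should thus be comparable to the smallest scale that has been corrected.

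\section{The scaling law for ReLU activated networks}\label{sec:law}
Define an effective training time and two length scales by
\[
\tau=\min\{t,N^{1+1/k}\},\qquad \ell_0=\min\{1,\tau^{-1/(k+1)}\},\qquad \ell_1=\min\{1,(\sigma^2\tau)^{-1/(k-1)}\}.
\]
They are the resolutions at which values and normal derivatives are learned. Put $\bar\ell_q=\max\{\ell_q,\sigma\}$ for $q=0,1$. Directly from the definitions,
\begin{equation}\label{eq:scales}
\bar\ell_1\ge\bar\ell_0\ge\ell_0\ge N^{-1/k},\qquad\quad \sigma\le\ell_1\iff\sigma\le\ell_0\iff\sigma^{k+1}\tau\le1 .
\end{equation}

\begin{theorem}\label{thm:main}
There is $c_0\in(0,r_0]$ with the following property. For all $\sigma,\gamma\in[0,r_0]$, $N\ge1$ and $t\in[0,\infty]$ such that $\sigma\le c_0(\gamma+\ell_1)$,
\begin{equation}\label{eq:main}
\cS(\gamma)\ \asymp\ \gamma+\min\Big\{1,\ \big(\sigma^2\min\{t,N^{1+1/k}\}\big)^{-\frac1{k-1}}\Big\}.
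\end{equation}
\end{theorem}

The hypothesis holds for all $N$ and $t$ if $\sigma\le c_0\gamma$. For $\sigma=0$ the theorem gives $\cS(0)\asymp1$, even when $\M$ spans $\R^d$. To reach a small value $\cS(0)\asymp\varepsilon$ with noise $\sigma\ll\varepsilon$, the required time and sample size are
\[
t\asymp\sigma^{-2}\varepsilon^{-(k-1)},\qquad N\asymp\big(\sigma^{-2}\varepsilon^{-(k-1)}\big)^{k/(k+1)} .
\]
A fixed number of epochs, with fixed batch size and learning rate, corresponds to a training time $t\asymp N$.

\begin{corollary}\label{cor:epochs}
If $t\asymp N$, $\sigma^2N\ge1$ and $\sigma\le c_0\gamma$, then
\[
\E\,|f_t(x+\gamma y)-f_t(x)|^2\ \asymp\ \frac{\gamma^2}{(\sigma^2N)^{1/(d_x-1)}}+\gamma^3 .
\]
\end{corollary}

For $d_x=3$ the exponent is $1/2$ in every codimension, and the term $\gamma^3$ would lower a fitted slope. This is consistent with the values of $\beta$ in~\eqref{eq:empirical}, although those experiments used finite width, Gaussian noise and a special initialization. In our setting, \eqref{eq:empirical} needs two corrections: $\sigma$ and $N$ enter through the product $\sigma^2N$, and the decay stops at $\gamma^3$.

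\paragraph{Related work.}
Melamed, Yehudai and Vardi~\cite{MYV} proved large normal gradients for trained two-layer networks, and Rabinovich and Weiss~\cite{RW} obtained related results for general architectures. Like the ReLU estimates in~\cite{HTW}, these rely on weights that stay frozen because the data lie exactly in a subspace. General manifolds are raised as an open question in~\cite{MYV}, and approximately low dimensional data in~\cite{RW}.

The effect of a rough Gaussian field on the in-distribution error of kernel methods was studied by Spigler, Geiger and Wyart~\cite{SGW}. Chen, Li and Lin~\cite{CLL} showed that the random initial function slows generalization in the neural tangent limit. Our problem concerns a derivative transversal to a degenerating tube, and the estimates must be uniform in its thickness. The proofs borrow multiscale singular value estimates from~\cite{BS} and the idea of sampling inequalities from~\cite{NWW}. That rare holes in a random sample need not cost a logarithm is known from~\cite{KS}.

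\subsection{Reduction to singular values}
Let $H$ and $H_K$ be the reproducing kernel Hilbert spaces of $\Theta$ and $K$ on $\Omega$, and put $m=(d+1)/2$. The architecture enters only through the next lemma, a consequence of known eigenvalue asymptotics.

\begin{lemma}\label{lem:kernels}
For every $L\ge2$, $H=H^m(\Omega)$ and $H_K=H^{m+1}(\Omega)$, with equivalent norms.
\end{lemma}

Define operators from $H$ to the $L^2$ space of the pair $(x,y)$ by
\[
Bw=w(x),\qquad D_\gamma w=\frac{w(x+\gamma y)-w(x)}\gamma,\qquad D_0w=y\cdot\nabla w(x).
\]
The last one is bounded by the trace theorem, since $m-1>d_y/2$. It agrees with the classical derivative wherever $w$ is smooth.

Give $\R^N$ the norm $\|v\|_N^2=\frac1N\sum_av_a^2$, and let $Sw=(w(z_a))_a$. On $H$, set
\[
T=S^*S,\qquad R=e^{-tT},\qquad F=I-R,\qquad G=(I+tT)^{-1/2}.
\]
For $t=\infty$, both $R$ and $G$ are the orthogonal projection onto $\ker T$. Since $R^2\le G^2$, we have $s_i(AR)\le s_i(AG)$ for every $A$.

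The function $Fw$ is a combination of the $\Theta(\cdot,z_a)$ with coefficients linear in $Sw$. Thus $R$ also acts on $f_0$, and \eqref{eq:flow} gives $f_t-\overline g=R(f_0-\overline g)$. Let $A$ be $B$ or $D_\gamma$. For almost every $(x,y)$, the number $ARf_0(x,y)$ is a finite combination of values and first derivatives of $f_0$. Its variance is the squared norm of that functional on $H_K\subset C^1$. Hence, for fixed data,
\[
\cV(A):=\E_{f_0}\|ARf_0\|^2=\|AR\|^2_{\HS(H_K\to L^2)} .
\]
Moreover, $\|AR\overline g\|^2\le\cV(A)\|\overline g\|_{H_K}^2$ and $D_\gamma\overline g=0$. Since $f_0$ is centered,
\begin{equation}\label{eq:reduction}
\cS(\gamma)\asymp\E\,\cV(D_\gamma),\qquad \cE\asymp\E\,\cV(B).
\end{equation}
The lower bounds in~\eqref{eq:reduction} hold for any training points in $\Omega$ and any labels that are independent of $f_0$.

From now on, norms and singular values of these operators refer to the domain $H$. The next lemma is deterministic.

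\begin{lemma}\label{lem:wavelet}
Let $\sigma,\gamma\in[0,r_0]$ and $z_1,\dots,z_N\in U_\sigma$.
\begin{enumerate}
\item[(a)] $s_i(B)^2\lesssim i^{-(k+1)/k}$ and $s_i(D_\gamma)^2\lesssim i^{-(k-1)/k}$.
\item[(b)] If $0<\sigma\le\ell_1$, then $\tr(D_\gamma FD_\gamma^*)\lesssim1/\sigma$.
\item[(c)] If $\sigma\le\max\{\gamma,\ell_1\}$, then $\cV(D_\gamma)\lesssim\|D_0R\|_*^2+\gamma+\sigma$.
\item[(d)] $\cV(B)\lesssim\|BR\|_*^2+\sigma^2\|BR\|_\HS^2$.
\end{enumerate}
\end{lemma}

Part (c) lets us avoid tracking how training couples different scales, or tangential and normal variations. Only the singular values of $D_0R$ matter.

\subsection{The upper bound}
The randomness of the data enters through the following estimate.

\begin{lemma}\label{lem:sampling}
Put $A_0=B$ and $A_1=D_0$. For the data~\eqref{eq:data} and $q=0,1$,
\[
\E\|A_qG\|_*^2\lesssim\bar\ell_q^{\,3-2q},\qquad \E\|BG\|_\HS^2\lesssim\bar\ell_0 .
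\]
If $t\lesssim N$, then also $\E\|A_qG\|^2\lesssim\bar\ell_q^{\,k+1-2q}$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Since $c_0\le1/2$, we have $\sigma\le\max\{\gamma,\ell_1\}$. By~\eqref{eq:reduction}, Lemma~\ref{lem:wavelet}(c) and Lemma~\ref{lem:sampling},
\[
\cS(\gamma)\lesssim\E\|D_0G\|_*^2+\gamma+\sigma\lesssim\bar\ell_1+\gamma+\sigma\lesssim\gamma+\ell_1.\qedhere
\]
\end{proof}

\subsection{The lower bound}
We construct many bumps that training leaves almost unchanged. Suppose that smooth functions $w_a$ have disjoint supports of diameter $\lesssim r_a\le1$, and that $|\partial^\alpha w_a|\lesssim r_a^{-|\alpha|}$ for $|\alpha|\le m+2$. Then
\begin{equation}\label{eq:bumps}
\Big\|\sum_ab_aw_a\Big\|_H^2\lesssim\sum_a\frac{b_a^2}{r_a},\qquad \Big\|\sum_ab_aw_a\Big\|_{H_K}^2\lesssim\sum_a\frac{b_a^2}{r_a^3}.
\end{equation}
Indeed, $\|\sum b_aw_a\|^2_{H^s(\R^d)}\lesssim\sum b_a^2r_a^{d-2s}$ for integers $0\le s\le m+2$, by disjointness. Interpolation of weighted $\ell^2$ spaces extends this to $s=m$ and $s=m+1$, and Lemma~\ref{lem:kernels} applies.

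Fix a chart $\chi$ and a scale $0<\rho\le r_0$. Choose $J\asymp\rho^{-k}$ points $\xi_i$, with $J\ge3$, such that the balls of radius $\rho$ around them are disjoint and lie in $(0,1)^k$. Given a smooth profile $\phi$ with compact support in $\{|\xi|<1,|\eta|<1\}$, define
\[
v_i(\chi(\xi,\eta))=\rho^{1/2}\phi\Big(\frac{\xi-\xi_i}\rho,\frac\eta\rho\Big),
\]
extended by zero. Let $Vb=\sum_ib_iv_i$ for $b\in\R^J$. By~\eqref{eq:bumps}, $V$ has norm $\lesssim1$ into $H$ and norm $\lesssim1/\rho$ into $H_K$. The latter gives
\begin{equation}\label{eq:test}
\cV(A)\gtrsim\rho^2\|ARV\|_\HS^2 .
\end{equation}
Let $\phi_0$ be a profile equal to $1$ on $\{|\xi|\le\frac12,|\eta|\le\frac12\}$, and let $\phi_1=\eta_1\phi_0$.

\begin{lemma}\label{lem:lower}
Let $(A,q)=(B,0)$, or $(A,q)=(D_\gamma,1)$ with $\gamma\le\rho/2$, and use the profile $\phi_q$. There is $c_1>0$ such that, for any training points in $\Omega$,
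\[
e:=\sum_i\|Fv_i\|_H^2\le c_1\rho^{-k}\quad\Longrightarrow\quad\cV(A)\gtrsim\rho^{3-2q}.
\]
\end{lemma}
\begin{proof}
Put $p=k+1-2q$ and $j=\lfloor J/3\rfloor$. The functions $Av_i$ have disjoint supports. Where $|\xi-\xi_i|\le\rho/2$, they equal $\rho^{1/2}$ if $q=0$, and $\rho^{-1/2}\,y\cdot n_1$ if $q=1$. Hence
\begin{equation}\label{eq:AV}
s_J(AV)^2=\min_i\|Av_i\|^2\gtrsim\rho^p .
\end{equation}
On the other hand, \eqref{eq:weyl} and Lemma~\ref{lem:wavelet}(a) give
\[
s_{2j}(AFV)^2\le s_j(A)^2s_j(FV)^2\lesssim\rho^p\,e/j\lesssim c_1\rho^p .
\]
For small $c_1$ we get $s_j(ARV)\ge s_{3j}(AV)-s_{2j}(AFV)\gtrsim\rho^{p/2}$. Now \eqref{eq:test} yields $\cV(A)\gtrsim\rho^2j\rho^p\asymp\rho^{3-2q}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Use the profile $\phi_1$. Then $\sum_iv_i(z)^2\lesssim\sigma^2/\rho$ on $U_\sigma$. For finite $t$, the inequality $F^2\le tT$ gives
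\[
e\le t\sum_i\|Sv_i\|_N^2\lesssim\sigma^2t/\rho .
\]
For a bound uniform in $t$, let $r_a$ be the minimum of $r_0$ and half the distance from $z_a$ to the nearest other training point. Take bumps $w_a$ as in~\eqref{eq:bumps}, supported in the open ball of radius $r_a$ around $z_a$, with $w_a(z_a)=1$. The functions $v_i$ and $\sum_av_i(z_a)w_a$ agree on the data, so they have the same image under the contraction $F$. Therefore
\[
e\lesssim\sum_i\sum_a\frac{v_i(z_a)^2}{r_a}\lesssim\frac{\sigma^2}\rho\sum_a\frac1{r_a}.
\]
Since $\mathcal P$ is Lipschitz, a training point falls in any given ball of radius $r$ with probability $\lesssim r^k$. Thus $\mathbb P(r_a<r)\lesssim Nr^k$, and $\E[1/r_a]\lesssim N^{1/k}$. Together, the two bounds give $\E e\lesssim\sigma^2\tau/\rho$.

Take $\rho=c_2\ell_1$ with a small constant $c_2\le r_0$. Since $\sigma^2\tau\ell_1^{k-1}\le1$, we have $\E e\le\frac12c_1\rho^{-k}$. Markov's inequality, Lemma~\ref{lem:lower} and~\eqref{eq:reduction} show that
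\begin{equation}\label{eq:low1}
\cS(\gamma)\gtrsim\ell_1\qquad\text{if }\gamma\le c_2\ell_1/2 .
\end{equation}

Next suppose that $\gamma>0$ and $\sigma\le\gamma/2$. Take $\rho=\gamma$ and a nonzero profile supported in $\{\frac12<|\eta|<1\}$. Then $v_i$ vanishes on $U_\sigma$, so $Rv_i=v_i$, while $\|D_\gamma v_i\|^2\gtrsim\gamma^{k-1}$. By~\eqref{eq:test},
\begin{equation}\label{eq:low2}
\cS(\gamma)\gtrsim\gamma\qquad\text{if }\sigma\le\gamma/2 .
\end{equation}
Set $c_0=c_2/8$. If $\gamma\le c_2\ell_1/2$, then \eqref{eq:low1} proves the claim. Otherwise $\ell_1<2\gamma/c_2$, so $\sigma\le c_0(\gamma+\ell_1)\le\gamma/2$, and \eqref{eq:low2} proves it.
\end{proof}

\section{Regularization effects of noise and initialization}\label{sec:reg}
\subsection{The best noise level}
One might hope to improve on~\eqref{eq:main} by using more noise, or by placing the training points more carefully. The next theorem gives the limit of such improvements.

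\begin{theorem}\label{thm:optimal}
\begin{enumerate}
\item[(a)] The noise level $\sigma=c_0\ell_0$ gives $\cS(0)\asymp\ell_0$. In particular, for $t=\infty$, the level $\sigma=c_0N^{-1/k}$ gives $\cS(0)\asymp N^{-1/k}$.
\item[(b)] For any $N$ points in $\Omega$ and any labels, chosen independently of $f_0$, the flow~\eqref{eq:flow} has $\cS(0)\gtrsim\ell_0$ and $\cE\gtrsim\ell_0^3$.
\item[(c)] Suppose that an algorithm observes $N$ values or first order directional derivatives of $f_0$ in $\Omega$, chosen adaptively. Let it return $f=f_0+u$, where $u$ is determined by the observations and by randomness independent of $f_0$, and $D_0u$ is defined. Then $\E\|D_0f\|^2\gtrsim N^{-1/k}$.
\item[(d)] For the data~\eqref{eq:data} with $N\ge\sigma^{-k}$, and for every $t$, we have $\cS(0)\gtrsim(\sigma^{d_y}/N)^{1/d}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Here $\ell_0\le\ell_1\le c_0^{-2/(k-1)}\ell_0$, so Theorem~\ref{thm:main} applies.

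(b) For both profiles, $\sum_iv_i^2\lesssim\rho$ everywhere. Since $F^2\le tT$ and $F$ has rank at most $N$, we get $e\lesssim\min\{t\rho,N\}$. This is at most $c_1\rho^{-k}$ when $\rho$ is a small multiple of $\ell_0$. Apply Lemma~\ref{lem:lower}.

(c) We use the usual conditioning argument of information-based complexity~\cite{TWW}. Given the observations and the independent randomness, $u$ is fixed. The field $f_0$ is then Gaussian, and its Cameron--Martin space is a subspace $H'\subset H_K$ of codimension at most $N$. Thus $\E\|D_0f\|^2\ge\E\|D_0\|^2_{\HS(H'\to L^2)}$. Take the profile $\phi_1$ and $\rho\asymp N^{-1/k}$ with $J\ge2N$. The space $V^{-1}(H')$ has dimension at least $J/2$. By~\eqref{eq:AV}, $\|D_0\|^2_{\HS(H'\to L^2)}\gtrsim\rho^2J\rho^{k-1}\asymp\rho$.

(d) Take the profile $\phi_1$ and $\rho\le\sigma$. We have $Fv_i=0$ unless the support of $v_i$ contains a training point. The expected number of training points in $U_\rho$ is $N(\rho/\sigma)^{d_y}$, so $\E e\lesssim N(\rho/\sigma)^{d_y}$. Let $\rho$ be a small multiple of $(\sigma^{d_y}/N)^{1/d}\le\sigma$, and apply Markov's inequality and Lemma~\ref{lem:lower}.
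\end{proof}

By (d), independence of the codimension cannot last. If $\sigma$ is fixed and $N\to\infty$, the squared normal derivative decays no faster than $N^{-1/d}$.

\subsection{The effect of the initial function}
Take the difference of two identically initialized copies of the network and divide it by $\sqrt2$. This known device~\cite{COB,ZXLM} leaves $\Theta$ unchanged and makes $f_0=0$.

\begin{proposition}\label{prop:zero}
If $f_0=0$, $t\asymp N$ and $0<\sigma\le\ell_0$, then $\cS(0)\lesssim1/(\sigma^2N)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:sampling} and~\eqref{eq:scales}, $\cS(0)=\E\|D_0R\overline g\|^2\lesssim\E\|D_0G\|^2\lesssim\ell_1^{k-1}\le1/(\sigma^2\tau)$.
\end{proof}

Thus, in this range, the gap between the linear exponent $1$ and the ReLU exponent $1/(d_x-1)$ is due entirely to the random initial function.

\subsection{Accuracy and stability}
Normal noise requires knowledge of $\M$. Without it, one can use isotropic noise:
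\begin{equation}\label{eq:iso}
z_a=x_a+\sigma\zeta_a,\qquad g_a=g(x_a),
\end{equation}
with the $\zeta_a$ independent and uniform in the unit ball of $\R^d$. The tangential part of $\zeta_a$ acts as label noise of size $\sigma$, which suggests a trade-off between accuracy and stability~\cite{HTW}. In the useful range of $\sigma$, this trade-off affects only the constants.

\begin{theorem}\label{thm:accuracy}
Let $\sigma\le c_0\ell_0$. For the data~\eqref{eq:data},
\[
\cE\asymp\ell_0^3\qquad\text{and}\qquad\cS(0)\asymp\ell_1 .
\]
If $\M$ has no boundary and $t\lesssim N$, the same holds for the data~\eqref{eq:iso}.
\end{theorem}
\begin{proof}
By~\eqref{eq:scales}, $\sigma\le c_0\ell_0\le c_0\ell_1$. For~\eqref{eq:data}, the second claim is Theorem~\ref{thm:main}. Lemma~\ref{lem:wavelet}(d) and Lemma~\ref{lem:sampling} give $\cE\lesssim\ell_0^3+\sigma^2\ell_0\lesssim\ell_0^3$, and Theorem~\ref{thm:optimal}(b) gives the reverse bound.

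These estimates of $\E\cV(A_q)$ use only three properties of the training points:
\begin{itemize}
\item they are independent, identically distributed and lie in $U_\sigma$;
\item every ball of radius $r$ has probability $\lesssim r^k$;
\item in each chart, $(\xi,\eta/\sigma)$ has a density bounded below on $[0,1]^k\times\mathbb B_{1/2}$.
\end{itemize}
For~\eqref{eq:iso} with $\sigma>0$, the density at $z$ is a constant times $\sigma^{-d}\mu\{x:|x-z|\le\sigma\}$. It is $\lesssim\sigma^{-d_y}$ on $U_\sigma$ and $\gtrsim\sigma^{-d_y}$ on $U_{\sigma/2}$, so all three properties hold. It remains to bound the effect of the label errors $\epsilon_a=g(x_a)-g(\mathcal Pz_a)$.

We claim that $|\epsilon_a|\lesssim\sigma$ and $|\E[\epsilon_a\mid z_a]|\lesssim\sigma^2$. The first bound is clear. Given $z_a=z$, the point $x_a$ has the law of $\mu$ conditioned on $|x-z|\le\sigma$. Write $\M$ as a graph over its tangent space at $\mathcal Pz$, with coordinate $u$. Then
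\[
|x-z|^2=|z-\mathcal Pz|^2+Q(u)+\mathcal O(|u|^3),
\]
where the quadratic form $Q$ is comparable to $|u|^2$ because $r_0$ is small. Put $b^2=\sigma^2-|z-\mathcal Pz|^2$. The admissible set of $u$ lies between the symmetric ellipsoids $\{Q\le b^2(1\pm Cb)\}$, and the density on it is constant up to a factor $1+\mathcal O(b)$. Hence $\E[u\mid z]=\mathcal O(b^2)$. Taylor expansion of $g$ proves the claim.

The solution of~\eqref{eq:flow} is now
\[
f_t-\overline g=R(f_0-\overline g)+Y\epsilon,\qquad Y=\int_0^te^{-sT}S^*\,ds .
\]
By the spectral theorem, $YY^*\le tF$ and $YY^*\le2tG^2$. Given the training points, the $\epsilon_a$ are independent. Splitting them into means and fluctuations gives
\[
\E\|A_qY\epsilon\|^2\lesssim\sigma^4t\,\E\|A_qG\|^2+\frac{\sigma^2}N\,\E\|A_qY\|_\HS^2 .
\]
Since $t\lesssim\tau$, Lemma~\ref{lem:sampling} bounds the first term by $C\sigma^{4-2q}\lesssim\ell_q^{3-2q}$. For $q=1$, the second term is $\lesssim\sigma^2\,\E\tr(D_0FD_0^*)\lesssim\sigma\le\ell_1$, by Lemma~\ref{lem:wavelet}(b). For $q=0$, it is $\lesssim\sigma^2\,\E\|BG\|_\HS^2\lesssim\ell_0^3$. The lower bounds do not depend on the labels.
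\end{proof}

\section{Summary}\label{sec:summary}
A wide ReLU network inherits from its initialization a normal derivative with components at every scale. Clean data leave it of order one, on flat and curved manifolds alike. Noise corrects it down to the scale $\ell_1$, which leads to the law~\eqref{eq:main} and to the exponent $1/(d_x-1)$. Noise comparable to the resolution $\ell_0$ attains the best possible rates for stability and accuracy together.

The results concern the infinite-width limit, bounded noise and $d_x\ge3$. The exponents in~\eqref{eq:main} are independent of depth and codimension, but the constants may not be. When $\sigma$ is much larger than $\gamma+\ell_1$, we have proved lower bounds only. Matching upper bounds in that range, and the corresponding law when features are learned, remain open.

\appendix
\section{Proofs of the lemmas}
\subsection{Proof of Lemma~\ref{lem:kernels}}
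Regard $\Theta_L$ and $K_L$ as zonal kernels on $\mathbb S^d\subset\R^{d+1}$. We use two published facts about their eigenvalues on spherical harmonics of degree $j$.
\begin{itemize}
\item For $L=2$, they vanish for odd $j\ge3$. For large even $j$ they have exact order $j^{-d-1}$ and $j^{-d-3}$, respectively~\cite{Bach,BM}.
\item For $L\ge3$, they are $\mathcal O(j^{-d-1})$ and $\mathcal O(j^{-d-3})$, respectively~\cite[Corollaries 2 and 3]{BB}.
\end{itemize}
The Taylor coefficients of $\kappa_0$ and $\kappa_1$ are nonnegative, and $\kappa_0(0)=\kappa_1'(0)=\frac12$. Hence $\Theta_{l+1}-\frac12\Theta_l$ and $K_{l+1}-\frac12K_l$ are positive semidefinite kernels. Every even Taylor coefficient of $\kappa_1$ is positive, so all even eigenvalues of $K_2$ and $\Theta_2$ are positive. Consequently, for every $L\ge2$, the eigenvalues of $\Theta_L$ are $\lesssim(1+j)^{-2m}$ for all $j$, and $\gtrsim(1+j)^{-2m}$ for even $j$.

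The Hilbert space of $\Theta_L$ therefore embeds in $H^m(\mathbb S^d)$ and contains its even functions, with equivalent norms on the latter. The map $z\mapsto\tilde z/|\tilde z|$ is a diffeomorphism from $\overline\Omega$ onto a smooth compact domain in an open hemisphere. Every $H^m$ function on this domain has an even extension of comparable norm. The restricted space is thus the full $H^m$ space of the domain. Pulling back and multiplying by the smooth positive function $|\tilde z|$ gives $H=H^m(\Omega)$. The argument for $K$ is the same, with $m+1$ in place of $m$.\qed

\subsection{Proof of Lemma~\ref{lem:wavelet}}
\paragraph{Wavelets.}
Take a compactly supported wavelet basis $(\psi_\lambda)$ of $L^2(\R^d)$ of sufficiently high regularity, with the scaling functions included at scale $1$. Normalize an element of dyadic scale $\rho_\lambda$ as a translate of $\rho_\lambda^{1/2}\psi(\cdot/\rho_\lambda)$. The wavelet characterization of Sobolev spaces~\cite{Meyer} reads
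\[
\Big\|\sum b_\lambda\psi_\lambda\Big\|_{H^m(\R^d)}^2\asymp\sum b_\lambda^2,\qquad \Big\|\sum b_\lambda\psi_\lambda\Big\|_{H^{m+1}(\R^d)}^2\asymp\sum\rho_\lambda^{-2}b_\lambda^2 .
\]
We also write $\psi_\lambda$ for the restriction to $\Omega$. Then $\sum_\lambda\psi_\lambda\otimes\psi_\lambda\le CI$ on $H$. The map $b\mapsto\sum b_\lambda\rho_\lambda\psi_\lambda$ from $\ell^2$ onto $H_K$ has a bounded right inverse, so
\begin{equation}\label{eq:frame}
\cV(A)\lesssim\sum_\lambda\rho_\lambda^2\|AR\psi_\lambda\|^2 .
\end{equation}
Fix a bounded extension operator $H\to H^m(\R^d)$. Let $P_\rho w$ be the part of scale $\rho$ in the expansion of the extension of $w$, restricted to $\Omega$. Then $w=\sum_\rho P_\rho w$. If $\rho\ge\delta$, only $\mathcal O(\rho^{-k})$ wavelets of scale $\rho$ have supports meeting $U_\delta$.

\paragraph{One scale.}
Let $A$ be $B$, $D_\gamma$ or $D_\gamma-D_0$. By Taylor's theorem, each wavelet of scale $\rho$ satisfies $|A\psi_\lambda|^2\lesssim\omega$ pointwise, where respectively
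\[
\omega=\rho,\qquad\omega=\min\{\rho^{-1},\rho\gamma^{-2}\},\qquad\omega=\min\{\rho^{-1},\gamma^2\rho^{-3}\}.
\]
Moreover, $A\psi_\lambda(x,y)=0$ unless $x$ or $x+\gamma y$ lies in the support of $\psi_\lambda$. For fixed $(x,y)$ this leaves $\mathcal O(1)$ indices of scale $\rho$. For fixed $\lambda$ it leaves an event of probability $\lesssim\rho^k$, because $\mathcal P$ is Lipschitz. Therefore
\begin{equation}\label{eq:block}
\|AP_\rho\|_\HS^2\lesssim\sum_{\rho_\lambda=\rho}\|A\psi_\lambda\|^2\lesssim\omega,\qquad\|AP_\rho\|^2\lesssim\omega\rho^k .
\end{equation}
Splitting the sum that defines $\|\cdot\|_*$ at $i=\rho^{-k}$, and using $k>2$, gives $\|AP_\rho\|_*^2\lesssim\omega\rho^2$. We now sum over scales by the triangle inequality. All the series are geometric, and we obtain
\begin{equation}\label{eq:global}
\|D_\gamma-D_0\|_*^2\lesssim\gamma,\qquad\|D_\gamma\|_\HS^2\lesssim\frac1\gamma,\qquad\|D_\gamma\|_{(j)}^2\lesssim j^{1/k}.
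\end{equation}
The last estimate uses $\|D_\gamma P_\rho\|_{(j)}^2\lesssim\min\{\rho^{-1},j\rho^{k-1}\}$.

\paragraph{Part (a).}
We have $s_j(D_\gamma)^2\le\|D_\gamma\|_{(j)}^2/j\lesssim j^{-(k-1)/k}$. The operator $\sum_{\rho\ge r}BP_\rho$ has rank $\lesssim r^{-k}$, and by~\eqref{eq:block} it differs from $B$ by $\mathcal O(r^{(k+1)/2})$ in norm. This gives the bound for $B$.

\paragraph{Part (b).}
The operator $\sum_{\rho\ge\sigma}SP_\rho$ has rank $j\lesssim\sigma^{-k}$. Since $\|SP_\rho\|_\HS^2\lesssim\rho$, it follows that $\sum_{i>j}s_i(S)^2\lesssim\sigma$. Hence
\[
\tr F\le\sum_{i\le N}\min\{1,ts_i(S)^2\}\lesssim\min\{N,\ \sigma^{-k}+t\sigma\}.
\]
By~\eqref{eq:scales}, either $N\le\sigma^{-k}$ or $t\le\sigma^{-k-1}$. Thus $\tr F\lesssim\sigma^{-k}$. Apply~\eqref{eq:kyfan} and~\eqref{eq:global}.

\paragraph{Parts (c) and (d).}
Put $\delta=\max\{\sigma,\gamma\}$ if $A=D_\gamma$, and $\delta=\sigma$ if $A=B$. If the support of $\psi_\lambda$ misses $U_\delta$, then $AR\psi_\lambda=A\psi_\lambda=0$. By~\eqref{eq:kyfan}, the scales $\rho\ge\delta$ therefore contribute to~\eqref{eq:frame} at most
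\[
C\sum_\rho\rho^2\sum_{i\le C\rho^{-k}}s_i(AR)^2\lesssim\|AR\|_*^2 .
\]
The scales $\rho<\delta$, which are absent if $\delta=0$, contribute at most $C\delta^2\|AR\|_\HS^2$. This proves (d).

For (c), \eqref{eq:global} gives $\|D_\gamma R\|_*^2\lesssim\|D_0R\|_*^2+\gamma$. If $\sigma\le\gamma$, the fine scales contribute at most $C\gamma^2\|D_\gamma\|_\HS^2\lesssim\gamma$. Otherwise $\gamma<\sigma\le\ell_1$, and we write $R=I-F$. By~\eqref{eq:block}, part (b) and $F^2\le F$, the fine scales contribute at most
\[
C\sum_{\rho<\sigma}\rho^2\rho^{-1}+C\sigma^2\|D_\gamma F\|_\HS^2\lesssim\sigma .
\]
This proves (c).\qed

\subsection{Proof of Lemma~\ref{lem:sampling}}
Put $p=k+1-2q$ and $\bar\ell=\bar\ell_q$. For dyadic $r\le1$, let
\[
\nu(r)=\#\{i:\ s_i(A_qG)^2>C_1r^p\},
\]
where $C_1$ is a large constant, so that in particular $\nu(1)=0$. Lemma~\ref{lem:wavelet}(a) gives $\nu(r)\lesssim r^{-k}$. We shall show that, for a large constant $C_2$,
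\begin{equation}\label{eq:count}
\E\,\nu(r)\lesssim r^{-k}e^{-cNr^k}\qquad\text{if }r\ge C_2\bar\ell .
\end{equation}
Let $h$ be the smallest integer power of two that is at least $\max\{\sigma,(C_3/N)^{1/k}\}$, with $C_3$ chosen in Step 3. By~\eqref{eq:scales}, $h\lesssim\bar\ell$, and we take $C_2$ so large that $h\le C_2\bar\ell$. We may assume $h\le r_0$ and $\ell_q<1$, since otherwise \eqref{eq:count} is vacuous for large $C_2$. In particular, $\sigma>0$ if $q=1$.

We work in each chart~\eqref{eq:chart}, identify $w$ with $w\circ\chi$, and write $u=\nabla_\eta^qw(\cdot,0)$. Up to a constant, $\|A_qw\|^2$ is bounded by the sum over the charts of $\|u\|_{L^2([0,1]^k)}^2$. All polynomials below have degree less than $m$. We write $|\cdot|_{s,E}$ for the Sobolev--Slobodeckij seminorm on $E$; its square is superadditive over disjoint sets.

\paragraph{Step 1: good cells.}
Choose finitely many interior points of $[0,1]^k\times\mathbb B_{1/2}$ on which no nonzero polynomial vanishes identically. By equivalence of norms, sufficiently small balls $O_1,\dots,O_{j_0}$ around them satisfy
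\begin{equation}\label{eq:norming}
\sup_{[0,1]^k\times\mathbb B_1}|P|^2\lesssim\sum_{j\le j_0}\inf_{O_j}|P|^2\qquad\text{for all polynomials }P.
\end{equation}
Partition $[0,1]^k$ into cubes $Q$ of side $h$, called cells. Transport the $O_j$ to $Q\times\mathbb B_1$ by rescaling $\xi$. Describe a training point by its coordinates $(\xi,\eta/\sigma)$; if $\sigma=0$, use the frame coordinates of $y_a$ in place of $\eta/\sigma$. Each transported set then has probability $\gtrsim h^k$. Call $Q$ \emph{good} if each of its $j_0$ sets contains at least half the expected number of training points, and \emph{bad} otherwise.

Let $w\in H$, and put $W_Q=|w|_{m,Q\times\mathbb B_h}^2$. On the unit cylinder, the Bramble--Hilbert lemma~\cite{DS} bounds the $H^m$ distance to the polynomials by the $H^m$ seminorm. Combining this with the Sobolev embedding and trace theorems, and rescaling, we find a polynomial $P$ with
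\begin{equation}\label{eq:BH}
\sup_{Q\times\mathbb B_h}|w-P|^2\lesssim hW_Q,\qquad\|\nabla_\eta^q(w-P)(\cdot,0)\|_{L^2(Q)}^2\lesssim h^pW_Q .
\end{equation}
Suppose that $Q$ is good. Apply~\eqref{eq:norming} to the rescaled polynomial $P(\xi,\sigma\eta)$. Bound each infimum by the average over the $\gtrsim Nh^k$ training points in the corresponding set. This gives
\[
h^k\sup_{Q\times\mathbb B_\sigma}|P|^2\lesssim\frac1N\sum_{z_a\in\chi(Q\times\mathbb B_\sigma)}w(z_a)^2+h^{k+1}W_Q .
\]
Equivalence of norms also gives $|\nabla_\eta^qP(\xi,0)|\lesssim\sigma^{-q}\sup_{Q\times\mathbb B_\sigma}|P|$ on $Q$. Use~\eqref{eq:BH}, note that $h^p\le\sigma^{-2q}h^{k+1}$, and sum over the good cells. If $\Gamma$ denotes their union, then
\[
\|u\|_{L^2(\Gamma)}^2\lesssim\sigma^{-2q}\big(\|Sw\|_N^2+h^{k+1}\|w\|_H^2\big).
\]
Now take $w=Gv$ with $\|v\|_H\le1$. Then $\|w\|_H\le1$ and $\|Sw\|_N^2\le1/t$, so
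\begin{equation}\label{eq:good}
\|u\|_{L^2(\Gamma)}^2\lesssim\sigma^{-2q}\big(\tau^{-1}+\sigma^{k+1}\big)=\ell_q^p+\sigma^p\le2\bar\ell^{\,p}.
\end{equation}

\paragraph{Step 2: filling the holes.}
Let $r\ge C_2\bar\ell$ be dyadic, and partition $[0,1]^k$ into cubes $Z$ of side $r$. Let $\pi_Z$ be the $L^2(Z)$ projection onto polynomials in $\xi$, applied componentwise. By the trace theorem, $\|u\|_{H^{p/2}([0,1]^k)}\lesssim1$. The Bramble--Hilbert lemma then gives
\begin{equation}\label{eq:coarse}
\sum_Z\|u-\pi_Zu\|_{L^2(Z)}^2\lesssim r^p .
\end{equation}
By equivalence of norms, there is $\theta>0$ such that any subset of $Z$ of relative volume at most $\theta$ carries at most half of $\int_Z|P|^2$, for every polynomial $P$. Call $Z$ \emph{sparse} if more than a fraction $\theta$ of its cells are bad. If $Z$ is not sparse, then $\|\pi_Zu\|_{L^2(Z)}^2\le2\|\pi_Zu\|_{L^2(Z\cap\Gamma)}^2$, and hence
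\[
\|u\|_{L^2(Z)}^2\lesssim\|u\|_{L^2(Z\cap\Gamma)}^2+\|u-\pi_Zu\|_{L^2(Z)}^2 .
\]
The same inequality holds trivially when $\pi_Zu=0$.

Impose $\pi_Zu=0$ for all sparse cubes in all charts. Each cube contributes $\mathcal O(1)$ linear conditions on $v$. On the resulting subspace, \eqref{eq:good} and~\eqref{eq:coarse} give $\|A_qGv\|^2\le C_1r^p\|v\|_H^2$ for large $C_1$. By the min--max principle, $\nu(r)$ is at most a constant times the number of sparse cubes.

\paragraph{Step 3: sparse cubes are rare.}
Fix $b$ distinct cells of one chart, and select one of the $j_0$ sets in each. The selected sets are disjoint. The number of training points in their union is binomial, with mean $\gtrsim bNh^k$. If every selected set contains less than half its expected number of points, so does the union. Chernoff's bound and a union bound over the selections show that all $b$ cells are bad with probability at most $(j_0e^{-cNh^k})^b$.

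A cube $Z$ has $(r/h)^k$ cells, and $Nh^k\ge C_3$. For large $C_3$, therefore,
\[
\mathbb P(Z\text{ is sparse})\le2^{(r/h)^k}\big(j_0e^{-cNh^k}\big)^{\theta(r/h)^k}\le e^{-c'Nr^k}.
\]
There are $\mathcal O(r^{-k})$ cubes, which proves~\eqref{eq:count}.

\paragraph{Step 4: summation.}
By the definition of $\nu$, we have $s_i(A_qG)^2\lesssim\sum_rr^p\,\mathbf 1\{i\le\nu(r)\}$. Since $N\ge\bar\ell^{-k}$, our two bounds on $\nu$ combine to give $\E\nu(r)\lesssim r^{-k}e^{-c(r/\bar\ell)^k}$ for all $r$. By Jensen's inequality and $k>2$,
\[
\E\|A_qG\|_*^2\lesssim\sum_rr^p\big(\E\nu(r)\big)^{1-2/k}\lesssim\sum_rr^{3-2q}e^{-c(r/\bar\ell)^k}\lesssim\bar\ell^{\,3-2q}.
\]
For $q=0$, in the same way, $\E\|BG\|_\HS^2\lesssim\sum_rr^{k+1}\E\nu(r)\lesssim\bar\ell$.

Finally, if $t\lesssim N$, then $\bar\ell^{\,k+1}\ge\ell_0^{k+1}\gtrsim1/N$, so $N\bar\ell^{\,k}\gtrsim1/\bar\ell$. By~\eqref{eq:count},
\[
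\E\|A_qG\|^2\lesssim\bar\ell^{\,p}+\sum_{r\ge C_2\bar\ell}r^p\,\E\nu(r)\lesssim\bar\ell^{\,p}+\bar\ell^{-k}e^{-c/\bar\ell}\lesssim\bar\ell^{\,p}.
\]
This completes the proof.\qed

\end{document}
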